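\documentclass{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\T}{^{\top}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Minimax-Optimal Logistic Regression under Pure Privacy\\ Needs Memory Almost Linear in the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

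\begin{document}

\maketitle

\begin{abstract}
A single pass of Noisy SGD stores one iterate and is minimax-optimal for logistic regression under Renyi differential privacy (DP) of constant order. We ask whether any comparably simple algorithm is optimal at high orders, and in particular under pure DP. None is: the memory of an optimal algorithm has to grow almost linearly with the sample size. Let $n$ be a large power of the dimension $d$ and let $\epsilon=\sqrt{d/n}$, the strongest level of pure DP at which the minimax risk is still $d/n$. The best risk of a one-pass algorithm with $n^b$ bits of memory is then of order $d/n$ for $b>1$, of order $d\log(n)/n$ for $\frac12<b<1$, and at least of order $d^{3/2-b}/n$ for $b<\frac12$. The last bound holds up to $n=\exp(d^{\Omega(1)})$, so low and high Renyi orders are separated exponentially in memory. The lower bounds are unconditional and only require the final output to be private. The upper bound between the two thresholds comes from a mechanism that stores one gradient sum and a secret subsample.
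\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) reads each observation once, remembers $d$ numbers and estimates the parameter of a regular regression model at the optimal rate. \citet{roth2026} showed that these properties survive under $(\alpha,\epsilon)$-Renyi differential privacy (DP). Building on the privacy analysis of \citet{feldman2020}, they proved that one pass of Noisy SGD has mean squared error of order $\frac dn+\frac{\alpha d^2}{\epsilon n^2}$ in logistic regression, without knowledge of the covariate distribution. They also derived a lower bound of order $\frac dn+\frac{d^2}{\epsilon n^2}$ from the Score Attack of \citet{cai2023}. Hence a simple algorithm is optimal when $\alpha\asymp1$. Their two bounds differ by the factor $\alpha$. This work asks whether simplicity and optimality remain compatible as $\alpha$ grows, up to the case $\alpha=\infty$ of pure DP.

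Two kinds of estimators are available under pure DP. Gradient methods with the noise of \citet{hardt2010} use little memory and have a privacy cost of order $d^3/(\epsilon n)^2$. The exponential mechanism \citep{mcsherry2007} with a robust score reduces such costs to about $d^2/(\epsilon n)^2$, as is well understood for mean estimation and linear regression \citep{hopkins2022,hopkins2023,asi2023}. These estimators keep the whole dataset. Since the model has only $d$ parameters, one might expect that better clipping, preconditioning or a richer set of running statistics would give the smaller cost with $\operatorname{poly}(d,\log n)$ bits.

Existing lower bounds do not decide this. \citet{georgiev2022} derive conditional running time lower bounds for private estimation from the robustness that privacy implies. \citet{dinur2023} separate private from non-private memory for a purpose-built problem under cryptographic assumptions. \citet{epasto2026} give unconditional separations for user-level privacy under continual release on worst-case streams. Neither separation concerns the release of one parameter estimate from i.i.d.\ data. Conversely, memory lower bounds for learning \citep{raz2017,garg2018,garg2021} and for non-Gaussian component analysis (\citealp{dudeja2024}; see also \citealp{memory2027}) treat problems that are hard without privacy. Ours needs only $O(d\log n)$ bits without privacy.

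We show that the expectation above is false, and that there are two memory thresholds. Write $\Risk(s)$ for the best risk of a purely private one-pass algorithm with $s$ bits. If $n$ is a large power of $d$ and $\epsilon=\sqrt{d/n}$, then Corollary~\ref{cor:phases} states that
\begin{align*}
\Risk(n^b)\asymp\frac dn\ \text{ for } b>1,\qquad
\Risk(n^b)\asymp\frac{d\log n}{n}\ \text{ for } \tfrac12<b<1,\qquad
\Risk(n^b)\gtrsim\frac{d^{3/2-b}}{n}\ \text{ for } b<\tfrac12 .
\end{align*}
Thus a rate free of logarithms, which Noisy SGD delivers at constant order, requires almost as much memory as storing the data. This remains true with $n^{o(1)}$ passes. Below $\sqrt n$ bits the loss is polynomial in $d$, and a polynomial loss already occurs at the orders $\alpha\epsilon\geq d^{1/2+\Omega(1)}$ when $b$ is small.

The lower bounds use a packing argument in the spirit of \citet{hardt2010}. We corrupt a few observations so that a low-memory algorithm mistakes the data for a clean sample with a different parameter. The corruptions lie along a hidden direction and match moments, an idea from the statistical query bounds of \citet{diakonikolas2017}. The moments that cannot be matched are concealed in a random covariate distribution. One of our two proofs that the corruptions go unnoticed cuts the stream into blocks and linearizes the likelihood ratio, as \citet{dudeja2024} do. The other truncates the computation as in \citet{raz2017} and \citet{garg2018}. It replaces their progress function by a martingale bound in $L^p$ with $p$ close to one, which tolerates very large likelihood ratios. The upper bound combines secret subsampling \citep{kasiviswanathan2011} with a control variate \citep{johnson2013}.

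\section{Preliminaries}

Throughout, $n\geq d\geq2$, $\alpha\in[2,\infty]$ and $\epsilon\in(0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

\subsection{Renyi Differential Privacy}

\begin{definition}{\citep{mironov2017}.}
Let $D_\alpha(P\|Q):=\frac1{\alpha-1}\log\E_Q[(dP/dQ)^\alpha]$, with $D_\infty$ defined as the limit. A randomized algorithm $M$ is $(\alpha,\epsilon)$-Renyi DP if $D_\alpha(M(z)\|M(z'))\leq\epsilon$ for all datasets $z,z'\in\mathcal Z^n$ that differ in one entry. For $\alpha=\infty$ we call $M$ purely $\epsilon$-DP.
\end{definition}

Since $D_\alpha$ is non-decreasing in $\alpha$, pure $\epsilon$-DP implies $(\alpha,\epsilon)$-Renyi DP at every order. Our bounds depend on the order through
\begin{align*}
K:=\min\{\alpha\epsilon,\,d\}.
\end{align*}

\subsection{Logistic Regression}

We use the assumptions of \citet{roth2026} with their constants fixed. Let $\Theta$ be the Euclidean unit ball of $\R^d$, let $\mathcal Z:=\{0,1\}\times\sqrt d\,\Theta$ and let $\sigma(x):=1/(1+e^{-x})$.

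\begin{definition}
The class $\mathcal P$ consists of all laws of $(Y,X)\in\mathcal Z$ such that
\begin{itemize}
\setlength\itemsep{-0.3em}
\item $\P(Y=1|X)=\sigma(\vartheta\T X)$ for some $\vartheta\in\Theta$,
\item $\E[XX\T]\succeq\frac12I_d$ and $\E[\exp(u\T X)]\leq\exp(\|u\|_2^2)$ for all $u\in\R^d$.
\end{itemize}
The risk of an estimator $\hat\theta$ based on $n$ i.i.d.\ observations is $\sup_{\mathcal P}\E\|\hat\theta-\vartheta\|_2^2$.
\end{definition}

\subsection{Streaming Algorithms}

\begin{definition}
\label{def:streaming}
An algorithm with $s$ bits and $k$ passes reads $z_1,\dots,z_n$ in this order, $k$ times. It has a state in $\{0,1\}^s$ and a random seed that is independent of the data. Each new state is a measurable function of the previous state, the current observation, the time and the seed. The output is a function of the last state and the seed.

We write $\Risk(s,k)$ for the infimum of the risk over all such algorithms that are $(\alpha,\epsilon)$-Renyi DP. We put $\Risk(s):=\Risk(s,1)$, and $\Risk(\infty)$ denotes the infimum over all $(\alpha,\epsilon)$-Renyi DP estimators.
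\end{definition}

Only the output has to be private. The states and the seed are hidden, and neither the seed nor the computation within a step is charged. Finite-precision versions of Noisy SGD with clipping, momentum, correlated noise or a full preconditioner all have $s\leq\operatorname{poly}(d,\log n)$.

\section{Private Parameter Estimation}
\label{sec:upper}

As a baseline, we record what Noisy SGD achieves in the sense of Definition~\ref{def:streaming}. For $\alpha\epsilon\leq d$ this is the rate of \citet[Lemma 4.10]{roth2026}. The proof in Appendix~\ref{app:upper} uses growing batches, so that rounding cannot affect privacy.

\begin{lemma}
\label{lem:sgd}
There is an absolute constant $C$ such that $\Risk(Cd\log n)\lesssim\frac dn+K\frac{d^2}{\epsilon^2n^2}$.
\end{lemma}

The rest of this section removes the factor $K$ by spending memory.

\subsection{Setting up the Analysis}

For $\tau\geq1$, let $[\,\cdot\,]_\tau$ denote clipping to $[-\tau,\tau]$. For $\theta,u\in\Theta$ and $z=(y,x)$ define
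\begin{align*}
f_{\theta,u}(z):=(y-\sigma(\theta\T x))\,[u\T x]_\tau
\quad\text{and}\quad
F(\theta,u):=\E[f_{\theta,u}(Y,X)].
\end{align*}
The true parameter solves $F(\vartheta,u)=0$ for all $u$, and each observation contributes at most $\tau$ to each of these equations. Their empirical versions cannot be stored compactly. Algorithm~\ref{alg:main} therefore stores a linear approximation $u\T a(z)$ for all observations, and it corrects the approximation on a subsample. The subsample can be maintained by reservoir sampling \citep{vitter1985}.

\begin{algorithm}[H]
\caption{Reservoir$(z,\tau,m,a)$}
\label{alg:main}
\begin{algorithmic}
\REQUIRE $z\in\mathcal Z^n$, $\tau\geq1$, $m\in[n]$, $a:\mathcal Z\to\sqrt d\,\Theta$
\STATE In one pass, store $\sum_{i=1}^na(z_i)$ and $\{z_i\}_{i\in I}$ for a uniformly random $I\subseteq[n]$ of size $m$
\STATE $\hat F(\theta,u)\gets\frac1n\sum_{i=1}^nu\T a(z_i)+\frac1m\sum_{i\in I}\big(f_{\theta,u}(z_i)-u\T a(z_i)\big)$
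\STATE $\lambda\gets\epsilon n/(8\tau)$
\RETURN $\hat\theta\in\Theta$ drawn with density proportional to $\big(\int_\Theta\exp(\lambda\hat F(\theta,u))\,du\big)^{-1}$
\end{algorithmic}
\end{algorithm}

Given $I$, one observation can change $\hat F$ by much more than $\tau/n$. On average over the secret set $I$, however, it contributes only its clipped score. The output density depends smoothly on $\hat F$, so the fluctuation around this average costs privacy only to second order.

\begin{lemma}
\label{lem:privacy}
If $m=n$ or $m\geq3\epsilon dn$, then Algorithm~\ref{alg:main} is purely $\epsilon$-DP.
\end{lemma}

The accuracy is governed by the uniform error of $\hat F$.

\begin{lemma}
\label{lem:accuracy}
There is an absolute constant $c_1\in(0,\frac12]$ with the following property. If
\begin{align*}
\sup_{u\in\Theta}|\hat F(\theta,u)-F(\theta,u)|\leq\Delta+\frac{c_1}4\|\theta-\vartheta\|_2\quad\text{for all }\theta\in\Theta,
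\end{align*}
then $\E\big[\|\hat\theta-\vartheta\|_2^2\,\big|\,\hat F\big]\lesssim\Delta^2+\tau^2\frac{d^2}{\epsilon^2n^2}$.
\end{lemma}

\subsection{Analysis in Expectation}

Without the linear term, the statistical error is that of the subsample.

\begin{lemma}
\label{lem:plain}
With $\tau=1$ and $a=0$, Algorithm~\ref{alg:main} can be run with $O(md\log n)$ bits and has risk $\lesssim\frac dm+\frac{d^2}{\epsilon^2n^2}$.
\end{lemma}

We use this estimate as a pilot $\theta_0$ on the first half of the data. On the second half we take $a(z)=(y-\sigma(\theta_0\T x))x$ and $\tau\asymp\sqrt{\log n}$. Clipping is then rare under the model. Thus the subsample contributes little variance, although it still protects every possible dataset.

\begin{theorem}
\label{thm:upper}
Let $\epsilon n\geq1$. There is a purely $\epsilon$-DP one-pass algorithm with $O(\epsilon nd^4\log^2n)$ bits and risk
\begin{align*}
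\lesssim\frac dn+\frac{d^2\log n}{\epsilon^2n^2}.
\end{align*}
\end{theorem}

For $\epsilon=\sqrt{d/n}$ the memory is $\sqrt n\cdot\operatorname{poly}(d,\log n)$. We make no claim about the time or scratch space needed for the final draw.

\section{Minimaxity}
\label{sec:lower}

We first identify the benchmark. It follows from Lemmas~\ref{lem:sgd} and~\ref{lem:plain}, the lower bound of \citet{roth2026} and a conversion between Renyi orders.

\begin{lemma}
\label{lem:minimax}
If $n\geq d/\sqrt{\epsilon/\alpha+\epsilon^2}$, then $\Risk(\infty)\asymp\frac dn+\min\{K,1\}\frac{d^2}{\epsilon^2n^2}$.
\end{lemma}

So Noisy SGD is minimax-optimal whenever $\alpha\epsilon\lesssim1$. Beyond that point its privacy term is too large by the factor $K$. We now show that, at high orders, part of this loss is shared by every algorithm with little memory.

\subsection{Masked Outlier Attack}

We work on $\Omega:=\{\pm1\}^d$. Densities, norms $\|\cdot\|_p$ and inner products of functions on $\Omega$ refer to the uniform measure. We write $\chi_S(z):=\prod_{j\in S}z_j$. For $v\in\Omega$ and a function $f$ on $\Omega$, we write $f_v(z):=f(v_1z_1,\dots,v_dz_d)$.

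Fix $R\in[1,\sqrt d]$ and an integer $t\geq1$, and let $c:=R/\sqrt d$. By Lemma~\ref{lem:moments}, there is a probability measure $\nu$ on $[-c,c]$ whose moments $\nu_l$ satisfy $\nu_1=c/t$ and $\nu_l=0$ for odd $l\in[3,t]$. Define the outlier density and split it by degree:
\begin{align*}
o(z):=\int\prod_{j=1}^d(1+\rho z_j)\,\nu(d\rho)
=\underbrace{\sum_{|S|\leq t}\nu_{|S|}\chi_S(z)}_{=:\,o^{\leq}(z)}+\underbrace{\sum_{|S|>t}\nu_{|S|}\chi_S(z)}_{=:\,g(z)}.
\end{align*}
Since $|\nu_l|\leq c^l$ and $\binom dlc^{2l}\leq R^{2l}/l!$, we have
\begin{align}
\label{eq:norms}
\|o^{\leq}\|_2\leq2R^t\quad\text{and}\quad\|g\|_2^2\leq e^{R^2}.
\end{align}
The attack draws $v\in\Omega$ uniformly and replaces a fraction $\eta$ of the vectors $(2Y_i-1)X_i$ by draws from $o_v$. From now on we assume that
\begin{align}
\label{eq:small}
\eta:=\frac{K}{320\,\epsilon n}\quad\text{satisfies}\quad\eta\,(R^2d)^{t/2+1}\leq10^{-3}.
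\end{align}
The function $o^\leq$ has at most $2d^t$ terms. Hence $o\geq0$, Cauchy--Schwarz, \eqref{eq:norms} and \eqref{eq:small} give $\eta g\geq-\eta\|o^\leq\|_\infty\geq-\frac14$.

The part of $\eta o_v$ of degree one looks like a shift of the parameter in direction $v$. The parts of even degree at most $t$ look like a change in the covariate distribution. The other odd parts of degree at most $t$ vanish. Only $\eta g_v$ can reveal the attack.

\begin{definition}
Let $\mu$ be a density on $\Omega$ with $\frac12\leq\mu\leq2$, and consider a deterministic algorithm on $\Omega^n$ with $s$ bits and $k$ passes. Let $Q$ and $Q_v$ be the laws of its last state on i.i.d.\ data with densities $\mu$ and $\mu+\eta g_v$. The advantage $\Adv(s,k)$ is the supremum of $\E_v[\TV(Q,Q_v)]$ over all such densities and algorithms.
\end{definition}

An accurate algorithm that misses the attack has to follow the apparent shift, so its output is correlated with $v$. Without the attack, its output is independent of $v$. Privacy limits the difference between the two situations, which yields the next lemma.

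\begin{lemma}
\label{lem:attack}
Suppose that \eqref{eq:small} holds, $K\geq200$ and $\Adv(s,k)\leq\frac14$. Then
\begin{align*}
\Risk(s,k)\gtrsim\frac{R^2}{t^2}\cdot\frac Kd\cdot\frac{d^2}{\epsilon^2n^2}.
\end{align*}
\end{lemma}

\subsection{Detection with Bounded Memory}

We bound the advantage in two regimes. When $R^2$ is a small multiple of $\log n$, the outliers are hidden among the clean observations even for a tester who knows $v$. Detecting them then takes almost the whole sample.

\begin{lemma}
\label{lem:blocks}
Suppose that \eqref{eq:small} holds. Let $A\geq\max\{1,n\eta^2e^{R^2}\}$ and let $B$ be an integer with $4A\leq B\leq n$. If
\begin{align*}
B^3ks\,\eta^2\big(n(R^2/d)^t+de^{R^2}\big)\leq1,
\end{align*}
then $\Adv(s,k)^2\lesssim A^{3/2}B^{-1/2}$.
\end{lemma}

When $R$ is a power of $d$, a tester who knows $v$ can recognize a single outlier. An algorithm will often hold one in memory, so we can no longer reveal its intermediate states to the tester. We have to use that it forgets. The proof of Lemma~\ref{lem:onepass} shows that, after discarding events of small probability, the likelihood ratio of every state stays bounded in $L^p$ as a function of $v$, where $p=1+R^{-2}$.

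\begin{lemma}
\label{lem:onepass}
Suppose that \eqref{eq:small} holds, $\Lambda:=16R^4\log^2n\leq d$ and $s\geq\log n$. Then
\begin{align*}
\Adv(s,1)\lesssim\eta\,\Lambda^{t/2}\Big(s+\sqrt{sn/d^t}\Big)+\frac1n.
\end{align*}
\end{lemma}

\subsection{Statistical Lower Bound}

Choosing $R$ and $t$ in the three lemmas above gives our main result.

\begin{theorem}
\label{thm:lower}
For every $b\in(0,1)$ there is a constant $C_b$ such that the following holds whenever $d^{C_b}\leq n\leq\exp(d^{1/C_b})$, $\epsilon\geq n^{-1/2}$ and $K\geq200$.
\begin{itemize}
\item[(i)] If $ks\leq n^b$, then
$\displaystyle\Risk(s,k)\gtrsim(1-b)\frac{\log^2d}{\log n}\cdot\frac Kd\cdot\frac{d^2}{\epsilon^2n^2}$.
\item[(ii)] If $b<\frac12$ and $s\leq n^b$, then
$\displaystyle\Risk(s)\gtrsim d^{1/2-b}\cdot\frac Kd\cdot\frac{d^2}{\epsilon^2n^2}$.
\end{itemize}
\end{theorem}

Under pure DP we have $K=d$. The upper bounds of Section~\ref{sec:upper} then show that both memory exponents, $1$ and $\frac12$, are sharp.

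\begin{corollary}
\label{cor:phases}
Fix $b>0$ with $b\notin\{\frac12,1\}$, and fix an integer $\omega$ that is sufficiently large in terms of $b$. Let $n=d^\omega$, $\epsilon=\sqrt{d/n}$ and $\alpha\in[d/\epsilon,\infty]$. As $d\to\infty$, we have $\Risk(\infty)\asymp d/n$ and, with constants depending on $b$ and $\omega$,
\begin{align*}
\Risk(n^b)&\asymp\frac dn&&\text{if }b>1,\\
\Risk(n^b)&\asymp\frac{d\log n}n&&\text{if }\tfrac12<b<1,\\
\frac{d^{3/2-b}}n\lesssim\Risk(n^b)&\lesssim\frac{d^2}n&&\text{if }b<\tfrac12.
\end{align*}
\end{corollary}

\begin{remark}
Take $b=\frac14$, $n=\lfloor\exp(d^{1/C_b})\rfloor$ and $\epsilon=\sqrt{d/n}$ in Theorem~\ref{thm:lower}(ii). Under pure DP, a one-pass algorithm needs $\exp(d^{\Omega(1)})$ bits to come within a factor $o(d^{1/4})$ of the minimax risk. At order $\alpha=2$ and the same $n$, the minimax rate is attained with $O(d^2)$ bits.
\end{remark}

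\begin{remark}
The hard instances are statistically benign. The parameter has norm below $\frac13$, and the covariates have a symmetric density on $\{\pm1\}^d$ with values in $[0.84,1.16]$. The proof does use that the algorithm is not told this density.
\end{remark}

We have not determined the exact power of $d$ for $b<\frac12$, and our polynomial bound covers one pass only. Theorem~\ref{thm:lower} also gives no separation for $1\ll\alpha\epsilon\lesssim\sqrt d$. We do not know whether $\operatorname{poly}(d,\log n)$ bits suffice for the minimax rate throughout that range.

\appendix

\section{Proofs of Section \ref{sec:upper}}
\label{app:upper}

\subsection{Noisy SGD}

\subsubsection{Proof of Lemma \ref{lem:sgd}}

\begin{proof}
The population logistic risk $\mathcal L$ has Hessian $\E[\sigma'(\theta\T X)XX\T]$. By Lemma~\ref{lem:design}, on $\Theta$ it lies between $c_2I_d$ and $\frac12I_d$ for an absolute constant $c_2>0$. Since $\nabla\mathcal L(\vartheta)=0$,
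\begin{align*}
\|\theta-\nabla\mathcal L(\theta)-\vartheta\|_2\leq(1-c_2)\|\theta-\vartheta\|_2\quad\text{for all }\theta\in\Theta.
\end{align*}
Let $n_j:=\lfloor\frac{c_2}2(1-\frac{c_2}2)^jn\rfloor$ for $j\geq0$, and let $N$ be the first index with $n_N=0$. Then $\sum_jn_j\leq n$ and $(1-c_2)^N\lesssim1/n$. Starting from zero, run projected gradient descent with stepsize one on disjoint consecutive batches of sizes $n_{N-1},\dots,n_0$. Round the coordinates of each gradient and each iterate towards zero to multiples of $n^{-3}$. This needs $O(d\log n)$ bits.

Each gradient sum has sensitivity $2\sqrt d$. Before dividing it by the batch size, add noise $\xi$. If $\alpha\epsilon\leq d$, take $\xi\sim\mathcal N(0,\frac{2\alpha d}\epsilon I_d)$. Otherwise take the density proportional to $\exp(-\epsilon\|\xi\|_2/(2\sqrt d))$. Each step is $(\alpha,\epsilon)$-Renyi DP, and so is the algorithm because the batches are disjoint. In both cases $\E\|\xi\|_2^2\lesssim Kd^2/\epsilon^2$. By Minkowski's inequality, the root mean squared error is
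\begin{align*}
\lesssim(1-c_2)^N+\sum_{j<N}(1-c_2)^j\bigg(\sqrt{\frac d{n_j}}+\frac{d\sqrt K}{\epsilon n_j}+\frac1n\bigg)\lesssim\sqrt{\frac dn}+\frac{d\sqrt K}{\epsilon n}.&\qedhere
\end{align*}
\end{proof}

\subsection{Setting up the Analysis}

For a bounded function $S$ on $\Theta^2$, let $A_S(\theta):=\log\E_u[e^{S(\theta,u)}]$ with $u$ uniform on $\Theta$. Let $\pi_S$ be the density on $\Theta$ proportional to $e^{-A_S}$. Algorithm~\ref{alg:main} samples from $\pi_{\lambda\hat F}$.

\subsubsection{Proof of Lemma \ref{lem:privacy}}

\begin{proof}
Fix $\theta$ and bounded functions $S,H$, and let $\psi(x):=\log\pi_{S+xH}(\theta)$. The first two derivatives $A',A''$ of $x\mapsto A_{S+xH}$ are a mean and a variance of $H$. Hence $|A'|\leq\|H\|_\infty$ and $0\leq A''\leq\|H\|_\infty^2$. With expectations under $\pi_{S+xH}$, we have $\psi'=-A'(\theta)+\E[A']$ and $\psi''=-A''(\theta)+\E[A'']-\operatorname{Var}(A')$. Therefore
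\begin{align}
\label{eq:derivatives}
|\psi'|\leq2\|H\|_\infty\quad\text{and}\quad|\psi''|\leq2\|H\|_\infty^2.
\end{align}
Let $\xi$ be a mean-zero random variable with $|\xi|\|H\|_\infty\leq\frac12$. Put $V:=\E[\xi^2]\|H\|_\infty^2$ and $D:=\psi(\xi)-\psi(0)$. By \eqref{eq:derivatives} we have $|D|\leq1$, $|\E D|\leq V$ and $\E D^2\leq4V$. Jensen's inequality and $e^D\leq1+D+D^2$ give
\begin{align}
\label{eq:average}
e^{-V}\pi_S(\theta)\leq\E[\pi_{S+\xi H}(\theta)]\leq e^{5V}\pi_S(\theta).
\end{align}

If $m=n$, replacing one observation changes $\lambda\hat F$ by at most $2\lambda\tau/n=\epsilon/4$, and \eqref{eq:derivatives} gives the claim.

Let $m<n$, put $q:=m/n$ and consider datasets that differ in entry $i$. We generate $I$ as follows. Draw a uniform subset $I_0\subseteq[n]\setminus\{i\}$ of size $m$, a uniform $j\in I_0$ and an independent $\zeta\sim\operatorname{Bernoulli}(q)$. Replace $j$ by $i$ if $\zeta=1$. Condition on $(I_0,j)$ and write $r_l(\theta,u):=f_{\theta,u}(z_l)-u\T a(z_l)$. Then
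\begin{align*}
\lambda\hat F=S_0+\frac\lambda nf_{\cdot,\cdot}(z_i)+\xi H,\quad\text{where}\quad\xi:=\frac\zeta q-1,\quad H:=\frac\lambda n(r_i-r_j),
\end{align*}
and $S_0$ depends on neither $z_i$ nor $\zeta$. Since $|r_l|\leq2\sqrt d$, we have $\|H\|_\infty\leq\epsilon\sqrt d/2$. Moreover, $\E\xi=0$, $|\xi|\leq1/q$ and $\E\xi^2\leq1/q$. As $q\geq3\epsilon d$, inequality \eqref{eq:average} applies with $V\leq\epsilon/12$.

Replacing $z_i$ changes $\frac\lambda nf_{\cdot,\cdot}(z_i)$ by at most $\epsilon/4$. By \eqref{eq:derivatives} and \eqref{eq:average}, the two conditional output densities thus have ratio at most $\exp(\frac{5\epsilon}{12}+\frac\epsilon2+\frac\epsilon{12})=e^\epsilon$. Averaging over $(I_0,j)$ completes the proof.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:accuracy}}

\begin{proof}
Write $\varrho:=\|\theta-\vartheta\|_2$. We have $F(\theta,u)=\E\big[(\sigma(\vartheta\T X)-\sigma(\theta\T X))[u\T X]_\tau\big]$. Hence $F(\theta,0)=0$. By Cauchy--Schwarz and $\E[XX\T]\preceq2I_d$, the map $u\mapsto F(\theta,u)$ is $\frac\varrho2$-Lipschitz.

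For $\theta\neq\vartheta$ and $u_*:=(\vartheta-\theta)/\varrho$ the integrand is non-negative. On the event of Lemma~\ref{lem:design} it is at least $\sigma'(C_0)\varrho/4$. Thus $F(\theta,u_*)\geq c_1\varrho$ with $c_1:=c_0\sigma'(C_0)/4$. It follows that $F(\theta,\cdot)\geq c_1\varrho/2$ on the ball with center $(1-\frac{c_1}2)u_*$ and radius $\frac{c_1}2$, which is contained in $\Theta$. The assumption on $\hat F$ now yields
\begin{align*}
\lambda\Big(\frac{c_1\varrho}4-\Delta\Big)-d\log\frac2{c_1}\leq A_{\lambda\hat F}(\theta)\leq\lambda(\varrho+\Delta).
\end{align*}
Consequently,
\begin{align*}
\E\Big[e^{\lambda c_1\|\hat\theta-\vartheta\|_2/8}\,\Big|\,\hat F\Big]
\leq e^{2\lambda\Delta}\Big(\frac2{c_1}\Big)^d\,\frac{\int_\Theta e^{-\lambda c_1\varrho/8}\,d\theta}{\int_\Theta e^{-\lambda\varrho}\,d\theta}
\leq e^{2\lambda\Delta}\Big(\frac{16}{c_1^2}\Big)^d.
\end{align*}
The last step substitutes $\theta\mapsto\vartheta+\frac{c_1}8(\theta-\vartheta)$, which maps $\Theta$ into itself. Markov's inequality and integration of the tail give the bound $\lesssim\Delta^2+d^2/\lambda^2$.
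\end{proof}

\subsection{Analysis in Expectation}

We write $P$ for the law of an observation, and $P_n$ and $P_m$ for the empirical measures of the input of Algorithm~\ref{alg:main} and of its subsample. The subsample is i.i.d.\ because $I$ is independent of the data.

To obtain a finite state, we round the coordinates of every covariate, of the pilot and of every $a(z_i)$ towards zero to multiples of $n^{-3}$. The state then has $O(md\log n)$ bits. The proof of Lemma~\ref{lem:privacy} only uses that each $f$ and $a$ is a function of one observation, with $|f|\leq\min\{\tau,\sqrt d\}$ and $\|a\|_2\leq\sqrt d$. It is therefore unaffected. In both proofs below, rounding changes $\hat F$ uniformly by $O(d^{3/2}n^{-3})=O(1/n)$. This can be added to $\Delta$ in Lemma~\ref{lem:accuracy} without changing the rates, so we omit it.

\subsubsection{Proof of Lemma \ref{lem:plain}}

\begin{proof}
Here $\hat F-F=(P_m-P)f_{\theta,u}$, which vanishes at $u=0$. We have
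\begin{align*}
|f_{\theta,u}(z)-f_{\theta',u'}(z)|\leq|(\theta-\theta')\T x|+|(u-u')\T x|.
\end{align*}
So the increments of $\hat F-F$ have sub-Gaussian norm $\lesssim m^{-1/2}\|(\theta,u)-(\theta',u')\|_2$. Theorem~\ref{thm:tools}(c) gives $\E\sup|\hat F-F|^2\lesssim d/m$, and Lemma~\ref{lem:accuracy} gives the claim.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $m:=\lceil3\epsilon nd^3\log n\rceil$. If $m>n/2$, the memory budget allows us to store all data, and we use Lemmas~\ref{lem:privacy} and~\ref{lem:plain} with $m=n$.

Otherwise, run Algorithm~\ref{alg:main} on the first half of the data with $\tau=1$ and $a=0$, and call the result $\theta_0$. Run it again on the second half with $\tau=1+2\sqrt{\log n}$ and $a(z)=(y-\sigma(\theta_0\T x))x$. Both runs are purely $\epsilon$-DP by Lemma~\ref{lem:privacy}. They use disjoint data, so their composition is purely $\epsilon$-DP. In the second run,
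\begin{align*}
\hat F-F=(P_n-P)\,u\T a+(P_m-P)(f_{\theta_0,u}-u\T a)+(P_m-P)(f_{\theta,u}-f_{\theta_0,u}).
\end{align*}
We bound the three terms uniformly in $u$.

The first is at most $\Delta_1:=\|(P_n-P)a\|_2$ in absolute value, and $\E\Delta_1^2\lesssim d/n$.

The second is at most $\Delta_2:=\sqrt d\,\sup_u(P_m+P)\{|u\T x|>\tau\}$. Take a $d^{-1/2}$-net of $\Theta$ with at most $(3\sqrt d)^d$ points. If $|u\T x|>\tau$, then $|\bar u\T x|>2\sqrt{\log n}$ for the net point $\bar u$ nearest to $u$. By Lemma~\ref{lem:design} this event has probability at most $2/n$. The number $N_{\bar u}$ of subsample points in it therefore satisfies $\E[e^{N_{\bar u}}]\leq e^4$. A union bound gives $\E\max_{\bar u}N_{\bar u}^2\lesssim d^2\log^2n$. Hence $\E\Delta_2^2\lesssim d^3\log^2(n)/m^2\lesssim(\epsilon n)^{-2}$.

By the mean value theorem, the third is at most $\Delta_3\|\theta-\theta_0\|_2$, where
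\begin{align*}
\Delta_3:=\sup_{\theta,u,u'\in\Theta}\big|(P_m-P)\,\sigma'(\theta\T x)\,(x\T u')\,[u\T x]_\tau\big|.
\end{align*}
These functions are bounded by $d$ and are $d^{3/2}$-Lipschitz in each parameter. Hoeffding's inequality on an $n^{-2}$-net gives $\E\Delta_3^4\lesssim(d^3\log(n)/m)^2\lesssim(\epsilon n)^{-2}$.

The event $\Delta_3>c_1/4$ thus has probability $\lesssim(\epsilon n)^{-2}$, and the squared error never exceeds $4$. On the complement, Lemma~\ref{lem:accuracy} applies with $\Delta=\Delta_1+\Delta_2+\Delta_3\|\theta_0-\vartheta\|_2$. Since $\Delta_3$ is independent of $\theta_0$, Lemma~\ref{lem:plain} gives
\begin{align*}
\E\big[\Delta_3^2\|\theta_0-\vartheta\|_2^2\big]\lesssim\frac1{\epsilon n}\Big(\frac dm+\frac{d^2}{\epsilon^2n^2}\Big)\lesssim\frac{d^2}{\epsilon^2n^2}.
\end{align*}
The claim follows because $\tau^2\lesssim\log n$.
\end{proof}

\section{Proofs of Section \ref{sec:lower}}

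\subsection{Unlimited Memory}

\subsubsection{Proof of Lemma \ref{lem:minimax}}

\begin{proof}
The upper bound is the better of Lemma~\ref{lem:sgd} and Lemma~\ref{lem:plain} with $m=n$. For the lower bound, take covariates uniform on $\Omega$. For this design, \citet[Theorem 4.7]{roth2026} states that every $(2,\epsilon')$-Renyi DP estimator has risk $\gtrsim\frac dn+\frac{d^2}{\epsilon'n^2}$, provided that $\frac dn\leq\sqrt{\epsilon'}\lesssim1$. By Lemma~\ref{lem:renyi}(a) we may take $\epsilon'=13(\epsilon/\alpha+\epsilon^2)\asymp\epsilon^2/\min\{K,1\}$.
\end{proof}

\subsection{Masked Outlier Attack}

\subsubsection{Proof of Lemma \ref{lem:attack}}

\begin{proof}
\emph{Step 1: a random logistic model.} Let $\mathcal V$ be the span of those $\chi_S$ for which $|S|=1$, or $|S|$ is even and $2\leq|S|\leq t$. Write $\phi=\phi_1+\phi_e$ for the linear and even parts of $\phi\in\mathcal V$. Let $\pi$ be the law on $\mathcal V$ with independent $\mathcal N(0,\varsigma^2)$ coefficients, where $\varsigma:=40\eta R^t$. Define
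\begin{align*}
\mathcal G:=\big\{\phi\in\mathcal V:\ \|\phi_1\|_\infty\leq0.16R^{-t},\ \|\phi_e\|_\infty\leq0.16R^{-1}\big\}.
\end{align*}
By \eqref{eq:small} and $R\leq\sqrt d$, the two thresholds are at least $4\varsigma d$ and $4\varsigma d^{(t+1)/2}$. For each $z$, the variances of $\phi_1(z)$ and $\phi_e(z)$ are at most $\varsigma^2d$ and $\varsigma^2d^t$. A union bound over $\Omega$ gives $\pi(\mathcal G^c)\leq4\cdot2^de^{-8d}\leq0.01$.

For $\phi\in\mathcal G$, let $X$ have density $1+\phi_e$ on $\Omega$, and let $Y$ follow the logistic model whose parameter $\vartheta_\phi$ is defined by $\vartheta_\phi\T z=2\phi_1(z)$. Then $\|\vartheta_\phi\|_2\leq0.32$. The density of $X$ is symmetric and lies in $[\frac12,2]$. Hence $\E[XX\T]\succeq\frac12I_d$ and
\begin{align*}
\E[e^{u\T X}]=\E[\cosh(u\T X)]\leq1+2\big(e^{\|u\|_2^2/2}-1\big)\leq e^{\|u\|_2^2}.
\end{align*}
So this law belongs to $\mathcal P$. Since $2\sigma(2x)=1+\tanh x$, the label $Y$ is a fair coin that is independent of $Z:=(2Y-1)X$, and $Z$ has density
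\begin{align*}
p_\phi:=(1+\phi_e)(1+\tanh\phi_1)\in[\tfrac12,2].
\end{align*}
Below, the labels are always independent fair coins, and we only specify the law of the $Z_i$.

\emph{Step 2: the attack changes few observations.} For $v\in\Omega$ let $w:=\eta(o^\leq_v-1)$. By the choice of $\nu$ we have $w\in\mathcal V$. Moreover, $\|w\|_2\leq2\eta R^t$ and $\|w_1\|_2\leq\eta R$. Put $\phi':=\phi+w$, so that
\begin{align*}
\vartheta_{\phi'}=\vartheta_\phi+hv,\quad\text{where }h:=\frac{2\eta R}{t\sqrt d}.
\end{align*}
Suppose that $\phi,\phi'\in\mathcal G$, and write $D:=\tanh\phi_1'-\tanh\phi_1$. Expanding the products gives
\begin{align*}
p_{\phi'}+\eta g_v-p_\phi=\eta(o_v-1)+w_e\tanh\phi_1'+\phi_eD+(D-w_1).
\end{align*}
We have $|D|\leq|w_1|$ and $|D-w_1|\leq(0.16R^{-t})^2|w_1|$. The four terms therefore have $L^1$ norms at most $2\eta$, $0.32\eta$, $0.16\eta$ and $0.03\eta$. Thus
\begin{align}
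\label{eq:close}
\TV(p_{\phi'}+\eta g_v,\ p_\phi)\leq2\eta.
\end{align}

\emph{Step 3: four experiments.} Let $\hat\theta$ be the output of an $(\alpha,\epsilon)$-Renyi DP algorithm with $s$ bits and $k$ passes. In each of the following experiments, $v$ is uniform on $\Omega$ and $\phi'=\phi+w$.
\begin{center}
\begin{tabular}{lll}
& parameters & density of the i.i.d.\ $Z_i$\\ \hline
$\P_0$ & $\phi'\sim\pi$ independent of $v$ & $p_{\phi'}$\\
$\P_1$ & $\phi'\sim\pi$ independent of $v$ & $p_{\phi'}+\eta g_v$\\
$\P_2$ & $\phi\sim\pi$ independent of $v$ & $p_{\phi'}+\eta g_v$\\
$\P_3$ & $\phi\sim\pi$ independent of $v$ & $p_\phi$
\end{tabular}
\end{center}
If the subscript of $p$ lies outside $\mathcal G$, we use uniform data instead. Consider the event
\begin{align*}
\mathcal E:=\Big\{\phi'\in\mathcal G,\ \ v\T(\hat\theta-\vartheta_\phi)>\tfrac34\sqrt K\,\|\hat\theta-\vartheta_\phi\|_2\Big\}.
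\end{align*}
Let $r:=hd/(4\sqrt K)$, and suppose for a contradiction that the risk is at most $r^2/10$.

Under $\P_0$, the vector $v$ is independent of $\hat\theta-\vartheta_{\phi'}$. By the inequalities of Markov and Hoeffding, with probability at least $1-0.01-0.1-e^{-9/2}\geq0.87$ we have $\phi'\in\mathcal G$, $\|\hat\theta-\vartheta_{\phi'}\|_2\leq r$ and $v\T(\hat\theta-\vartheta_{\phi'})\geq-3r$. In that case $200\leq K\leq d$ implies
\begin{align*}
v\T(\hat\theta-\vartheta_\phi)\geq hd-3r>\tfrac{15}{16}hd
\quad\text{and}\quad
\|\hat\theta-\vartheta_\phi\|_2\leq h\sqrt d+r\leq\frac{5hd}{4\sqrt K}.
\end{align*}
Hence $\P_0(\mathcal E)\geq0.87$.

Next condition on $\phi'$, the labels and the seed. The algorithm becomes a deterministic algorithm on the $Z_i$, and $v$ remains uniform. Given $v$, the event $\mathcal E$ is determined by the last state. So $\P_1(\mathcal E)\geq\P_0(\mathcal E)-\Adv(s,k)\geq0.62$.

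The experiments $\P_1$ and $\P_2$ differ only in the law of $\phi'$ given $v$. These laws are Gaussian with total variation distance at most $\|w\|_2/(2\varsigma)\leq\frac1{40}$. We conclude that $\P_2(\mathcal E)>\frac12$.

Under $\P_3$, the vector $v$ is independent of $\hat\theta-\vartheta_\phi$, so Hoeffding's inequality gives $\P_3(\mathcal E)\leq e^{-9K/32}$. When $\phi,\phi'\in\mathcal G$, we use \eqref{eq:close} to couple the datasets of $\P_2$ and $\P_3$ with expected Hamming distance at most $2\eta n$. The distance exceeds $K/(8\epsilon)$ with probability at most $0.05$. Since $K/(8\epsilon)\leq\alpha/2$, Lemma~\ref{lem:renyi}(b) and Jensen's inequality give
\begin{align*}
\P_2(\mathcal E)\leq0.01+0.05+e^{K/8}\sqrt{\P_3(\mathcal E)}\leq0.06+e^{-K/64}<\tfrac12.
\end{align*}
This is a contradiction. The risk therefore exceeds $r^2/10=\eta^2R^2d/(40t^2K)$. Inserting the value of $\eta$ proves the lemma.
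\end{proof}

\subsection{Detection with Bounded Memory}

Fix a density $\mu$ with $\frac12\leq\mu\leq2$ and a deterministic algorithm. In this subsection, $\P$ and $\E$ refer to i.i.d.\ data $Z_i\sim\mu$, and $\P_v$ refers to the density $\mu+\eta g_v$. For $z\in\Omega$ define the functions of $v$
\begin{align*}
\gamma_z(v):=\frac{g_v(z)}{\mu(z)}\quad\text{and}\quad\ell_z(v):=1+\eta\gamma_z(v)\geq\frac12.
\end{align*}
Here $\ell_z(v)$ is the likelihood ratio of one observation, and $\E[\gamma_Z]=0$. For any function $f$ of $v$, we have $\langle f,\gamma_z\rangle=\mu(z)^{-1}\sum_{|S|>t}\nu_{|S|}\hat f(S)\chi_S(z)$, where $\hat f(S):=\langle f,\chi_S\rangle$. Parseval's identity gives
\begin{align}
\label{eq:variance}
\E\langle f,\gamma_Z\rangle^2\leq2\sum_{|S|>t}c^{2|S|}\hat f(S)^2.
\end{align}

\subsubsection{Proof of Lemma \ref{lem:blocks}}

\begin{proof}
Split $[n]$ into $B$ consecutive blocks of length at most $2n/B$. Let $\Pi$ be the list of the states at the ends of all blocks in all passes. It takes at most $2^{Bks}$ values and contains the last state. Each event $\{\Pi=\varpi\}$ is a product set over the blocks. Consequently,
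\begin{align*}
\frac{\P_v(\Pi=\varpi)}{\P(\Pi=\varpi)}=\prod_{j=1}^BL_j(\varpi,v),\quad\text{where}\quad L_j:=\E\Big[\prod_{i\in\text{block }j}\ell_{Z_i}(v)\,\Big|\,\Pi\Big].
\end{align*}
Fix a block $j$, of length $N$. Sums and products over $i$ below run over this block. We first show that
\begin{align}
\label{eq:block}
\E\|L_j-1\|_2^2\lesssim(A/B)^2.
\end{align}
Write $\prod_i\ell_{Z_i}=1+\eta\sum_i\gamma_{Z_i}+U$. For each $v$, put $y:=\eta^2\E[\gamma_Z(v)^2]$. By \eqref{eq:norms}, $Ny\leq2N\eta^2e^{R^2}\leq4A/B\leq1$. The terms in the expansion of the product are orthogonal, so
\begin{align*}
\E[U(v)^2]=(1+y)^N-1-Ny\leq(4A/B)^2.
\end{align*}
For the linear term, let $h_\varpi$ be a unit vector in $L^2(\Omega)$ in the direction of $\E[\sum_i\gamma_{Z_i}|\Pi=\varpi]$. By Jensen's inequality and symmetrization with independent signs $\xi_i$,
\begin{align*}
\E\Big\|\E\Big[\sum_i\gamma_{Z_i}\Big|\Pi\Big]\Big\|_2^2
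\leq4\,\E\max_\varpi\Big(\sum_i\xi_i\langle h_\varpi,\gamma_{Z_i}\rangle\Big)^2
\lesssim Bks\cdot\E\,\lambda_{\max}\Big(\sum_i\gamma_{Z_i}\otimes\gamma_{Z_i}\Big).
\end{align*}
The last step holds because, given the data, each sum is sub-Gaussian with variance proxy at most this eigenvalue. We have $\|\gamma_z\|_2^2\leq4e^{R^2}$, and \eqref{eq:variance} gives $\lambda_{\max}(\E[\gamma_Z\otimes\gamma_Z])\leq2c^{2t}$. By Theorem~\ref{thm:tools}(b) in dimension $2^d$, the expected eigenvalue is $\lesssim nc^{2t}+de^{R^2}$. By assumption, the linear term thus contributes $\lesssim B^{-2}$ to \eqref{eq:block}. This proves \eqref{eq:block}.

We now pass to the Kullback--Leibler divergence. Since $1/\ell=1-\eta\gamma+\eta^2\gamma^2/\ell$ and $\ell\geq\frac12$, Jensen's inequality gives $\E[1/L_j]\leq(1+2y)^N\leq e^2$. For $x>0$ we have
\begin{align*}
x-1-\log x\leq(x-1)^2+\ind{x<\tfrac12}\log(1/x),
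\end{align*}
and $\log^4(1/x)\leq24/x$ for $x<1$. Using $\E[L_j]=1$, H\"older's inequality, Chebyshev's inequality and \eqref{eq:block}, we obtain
\begin{align*}
\E_v\E[-\log L_j]\leq\E\|L_j-1\|_2^2+(24e^2)^{1/4}\big(4\,\E\|L_j-1\|_2^2\big)^{3/4}\lesssim(A/B)^{3/2}.
\end{align*}
The sum over $j$ is the average divergence between the laws of $\Pi$ under $\P$ and $\P_v$. Pinsker's inequality completes the proof.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:onepass}}

Let $p:=1+R^{-2}\leq2$, let $p'\geq2$ be its conjugate exponent and let $J:=2R^2\log n\geq1$. We call a function $L$ on $\Omega$ \emph{flat} if $0\leq L\leq e^J$ and $\|L\|_p\leq2$. The next lemma shows that one observation has little effect on a flat function.

\begin{lemma}
\label{lem:step}
Suppose that $\Lambda\leq d$. There is an absolute constant $C$ such that, with $\kappa:=C(\Lambda/d)^t$ and $\Gamma:=C\Lambda^{t/2}$, every flat $L$ has the following properties.
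\begin{itemize}
\setlength\itemsep{-0.3em}
\item[(a)] $\E\langle h,L\gamma_Z\rangle^2\leq\kappa$ whenever $\|h\|_{p'}\leq1$.
\item[(b)] $V:=\|L\gamma_Z\|_p$ satisfies $\P(V>\Gamma)\leq n^{-2}$ and $\E[V\ind{V>\Gamma}]\leq\Gamma n^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $f:=hL$ satisfies $\|f\|_1\leq2$ and $\|f\|_2\leq e^J$. By interpolation,
\begin{align*}
\|f\|_{1+1/J}\leq\|f\|_1^{1-2/(J+1)}\|f\|_2^{2/(J+1)}\leq2e^2.
\end{align*}
Since $c^2J\leq\Lambda/d\leq1$, inequality \eqref{eq:variance} and Theorem~\ref{thm:tools}(a) give
\begin{align*}
\E\langle f,\gamma_Z\rangle^2\leq2(c^2J)^t\|T_{1/\sqrt J}f\|_2^2\leq2(c^2J)^t\|f\|_{1+1/J}^2\leq8e^4(\Lambda/d)^t.
\end{align*}

(b) Flatness implies $\E_v[L^{p(1+1/J)}]\leq e^p2^p$, so $\|L^p\|_{1+1/J}\leq4e^2$. Since $g_v(z)=g_z(v)$, we have $|\gamma_z|\leq2|o_z^\leq|+2o_z$. We treat the two parts separately.

For the first part, H\"older's inequality, Theorem~\ref{thm:tools}(a) and \eqref{eq:norms} give, for every $z$,
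\begin{align*}
\|Lo^\leq_z\|_p\leq\|L^p\|_{1+1/J}^{1/p}\,\|o^\leq\|_{p(1+J)}\leq4e^2(3J)^{t/2}\cdot2R^t\leq8e^2\Lambda^{t/2}.
\end{align*}
For the second part, let $|\rho|\leq c$ and $x\in\{\pm1\}$. We can write $(1+\rho x)^p=N_\rho(1+\rho'x)$ with
\begin{align*}
N_\rho=\frac{(1+\rho)^p+(1-\rho)^p}2\leq1+(p-1)c^2\quad\text{and}\quad|\rho'|=\tanh(p\operatorname{artanh}|\rho|)\leq2c.
\end{align*}
The first bound uses $(1+y)^{p-1}\leq1+(p-1)y$. It implies $N_\rho^d\leq e$. By Jensen's inequality,
\begin{align*}
\|Lo_z\|_p^p\leq e\int T_{\rho'}(L^p)(z)\,\nu(d\rho).
\end{align*}
Let $r:=2\log n$. Then $4c^2rJ=\Lambda/d\leq1$, so Theorem~\ref{thm:tools}(a) gives $\|T_{\rho'}(L^p)\|_r\leq\|L^p\|_{1+1/J}\leq4e^2$. As $\mu\leq2$, Minkowski's inequality shows that $(\E\|Lo_Z\|_p^r)^{1/r}\leq8e^3$.

Together, the two parts give $(\E V^r)^{1/r}\leq\Gamma/e$ for a suitable $C$. Both claims now follow from Markov's inequality and $e^{-r}=n^{-2}$.
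\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:onepass}]
Let $W_0,\dots,W_n$ be the states. Put $\bar s:=s+2\log n\leq3s$ and
\begin{align*}
\Delta:=3\eta\big(\bar s\Gamma+\sqrt{\bar sn\kappa}\big).
\end{align*}
We show that the advantage is at most $\Delta+10/n$, which implies the lemma. We may assume that $\Delta\leq1$, and then $\eta\Gamma\leq1$.

\emph{Step 1: truncated likelihood ratios.} Call a state $w$ \emph{rare} at time $i$ if $\P(W_i=w)<2^{-s}n^{-2}$. We define random functions $L_i$ of $v$, each determined by $W_i$. Let $L_0:=1$ and
\begin{align*}
G_i&:=\ind{\|L_{i-1}\gamma_{Z_i}\|_p\leq\Gamma},\\
\tilde L_i&:=\E\big[L_{i-1}\ell_{Z_i}G_i\,\big|\,W_i\big],\\
L_i&:=\min\{\tilde L_i,e^J\}\,\ind{W_i\text{ is not rare}}.
\end{align*}
The likelihood ratio of $W_i$ under $\P_v$ and $\P$ obeys the same recursion without the three truncations. It is therefore at least $L_i(v)$, and so
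\begin{align}
\label{eq:tv}
\E_v[\TV(Q,Q_v)]\leq\E\|(1-L_n)_+\|_1=\E\|(L_n-1)_+\|_1+\big(1-\E\|L_n\|_1\big).
\end{align}
Put $D_j:=L_{j-1}\gamma_{Z_j}G_j$. Then $L_i\leq\tilde L_i\leq\E[L_{i-1}+\eta D_i|W_i]$. Given $W_{i-1}$, the state $W_i$ is independent of $Z_1,\dots,Z_{i-1}$. Iterating therefore gives the pointwise bound
\begin{align}
\label{eq:sum}
\tilde L_i\leq1+\eta\,\E\Big[\sum_{j\leq i}D_j\,\Big|\,W_i\Big].
\end{align}

\emph{Step 2: the $L_i$ stay flat.} We prove by induction on $i$ that
\begin{align}
\label{eq:flat}
\|(\tilde L_i-1)_+\|_p\leq\Delta\quad\text{whenever $W_i$ is not rare.}
\end{align}
This implies that $L_i$ is always flat. So suppose that $L_0,\dots,L_{i-1}$ are flat, and fix a state $w$ that is not rare at time $i$. By duality, there is a deterministic function $h$ with $\|h\|_{p'}\leq1$ such that
\begin{align*}
\Big\|\E\Big[\sum_{j\leq i}D_j\,\Big|\,W_i=w\Big]\Big\|_p=\E\Big[\sum_{j\leq i}\xi_j\,\Big|\,W_i=w\Big],\quad\text{where }\xi_j:=\langle h,D_j\rangle.
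\end{align*}
We study the $\xi_j$ under the unconditioned law $\P$. By construction $|\xi_j|\leq\Gamma$. By Lemma~\ref{lem:step} and $\E[\gamma_Z]=0$,
\begin{align*}
\E[\xi_j^2|Z_1,\dots,Z_{j-1}]\leq\kappa\quad\text{and}\quad\big|\E[\xi_j|Z_1,\dots,Z_{j-1}]\big|\leq\Gamma n^{-2}.
\end{align*}
Let $\lambda:=\min\{1/\Gamma,\sqrt{\bar s/(n\kappa)}\}$. From $e^x\leq1+x+x^2$ for $|x|\leq1$ we get
\begin{align*}
\E\exp\Big(\lambda\sum_{j\leq i}\xi_j\Big)\leq\exp(1/n+n\lambda^2\kappa)\leq e^{2\bar s}.
\end{align*}
Conditioning on $\{W_i=w\}$ increases this expectation by a factor of at most $e^{\bar s}$. By Jensen's inequality,
\begin{align*}
\eta\,\E\Big[\sum_{j\leq i}\xi_j\,\Big|\,W_i=w\Big]\leq\frac{3\eta\bar s}\lambda\leq\Delta.
\end{align*}
Together with \eqref{eq:sum}, this proves \eqref{eq:flat}.

\emph{Step 3: the truncations remove little mass.} We have $\E\|L_{i-1}\ell_{Z_i}\|_1=\E\|L_{i-1}\|_1$. By Lemma~\ref{lem:step}(b), the factor $G_i$ reduces this by at most $(2+\eta\Gamma)n^{-2}\leq3n^{-2}$. Rare states have total probability at most $n^{-2}$, and always $\|\tilde L_i\|_1\leq2+\eta\Gamma\leq3$. Removing them costs at most $3n^{-2}$. On the other states, \eqref{eq:flat} gives $\|\tilde L_i\|_p\leq2$, so
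\begin{align*}
\|(\tilde L_i-e^J)_+\|_1\leq e^{-J(p-1)}\|\tilde L_i\|_p^p\leq4n^{-2}.
\end{align*}
Summing over $i$ gives $1-\E\|L_n\|_1\leq10/n$. Inserting this and \eqref{eq:flat} into \eqref{eq:tv} completes the proof.
\end{proof}

\subsection{Statistical Lower Bound}

\subsubsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The assumptions give $\eta\leq d/\sqrt n$ and $d\geq200$. Since $n\geq d^{C_b}$, any quantity $d^3n^{-\delta}$ with $\delta>0$ depending only on $b$ can be made as small as we wish by enlarging $C_b$. We use this repeatedly.

(i) Let $\beta:=(1-b)/24$ and choose
\begin{align*}
R^2:=\beta\log n,\qquad t:=\Big\lfloor(1-6\beta)\frac{\log n}{\log d}\Big\rfloor,\qquad A:=d^2n^\beta,\qquad B:=\lceil n^{4\beta}\rceil.
\end{align*}
For large $C_b$ we have $t\geq1$, $1\leq R^2\leq d^\beta$ and $4A\leq B\leq n$. In particular, $R^{2t}\leq n^\beta$ and $n^{1-6\beta}/d\leq d^t\leq n^{1-6\beta}$. It follows that
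\begin{align*}
\eta(R^2d)^{t/2+1}&\leq d^3n^{-5\beta/2},\\
B^3ks\,\eta^2\big(n(R^2/d)^t+de^{R^2}\big)&\leq16d^3n^{-5\beta},\\
A^{3/2}B^{-1/2}&\leq d^3n^{-\beta/2}.
\end{align*}
So \eqref{eq:small} holds, and Lemma~\ref{lem:blocks} gives $\Adv(s,k)\leq\frac14$. The claim follows from Lemma~\ref{lem:attack}, because $R^2/t^2\geq\beta\log^2(d)/\log n$.

(ii) We may take $s=\lfloor n^b\rfloor\geq\log n$. Since $0<b<\frac12$, we can fix $\beta$ with
\begin{align*}
1-2b<\beta<\min\Big\{\frac32-3b,\ 1-\frac{3b}2\Big\}.
\end{align*}
Define $R$ by $\Lambda=d^\beta$, and let $t:=\lfloor\frac{2\log n}{3\log d}\rfloor$. For large $C_b$ we have $t\geq1$ and $4\leq\log n\leq d^{1/C_b}$, so
\begin{align*}
\frac{R^2}{t^2}\geq\frac{d^{\beta/2}}{4\log^3n}\geq d^{\beta/2-4/C_b}\geq d^{1/2-b}.
\end{align*}
In particular $1\leq R^2\leq d^{\beta/2}$. From $n^{2/3}/d\leq d^t\leq n^{2/3}$ we obtain
\begin{align*}
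\eta(R^2d)^{t/2+1}&\leq d^3n^{(\beta-1)/6},\\
\eta\Lambda^{t/2}s&\leq dn^{\beta/3+b-1/2},\\
\eta\Lambda^{t/2}\sqrt{sn/d^t}&\leq d^{3/2}n^{\beta/3+b/2-1/3}.
\end{align*}
All three exponents of $n$ are negative. So \eqref{eq:small} holds, and Lemma~\ref{lem:onepass} gives $\Adv(s,1)\leq\frac14$. Lemma~\ref{lem:attack} completes the proof.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:phases}}

\begin{proof}
Here $K=d$ and $d^2/(\epsilon n)^2=d/n$, so $\Risk(\infty)\asymp d/n$ by Lemma~\ref{lem:minimax}. For $b>1$, Lemma~\ref{lem:plain} with $m=n$ attains this rate, and its $O(nd\log n)$ bits are fewer than $n^b$. For $\frac12<b<1$, Theorem~\ref{thm:upper} gives the upper bound, since its $O(\sqrt n\,d^{9/2}\log^2n)$ bits are fewer than $n^b$. Theorem~\ref{thm:lower}(i) matches it, because $\log^2(d)/\log n=\omega^{-2}\log n$. For $b<\frac12$, apply Theorem~\ref{thm:lower}(ii) and Lemma~\ref{lem:sgd}.
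\end{proof}

\section{Auxiliary Results}

\begin{lemma}
\label{lem:renyi}
Let $M$ be $(\alpha,\epsilon)$-Renyi DP.
\begin{itemize}
\setlength\itemsep{-0.3em}
\item[(a)] $M$ is $(2,13(\epsilon/\alpha+\epsilon^2))$-Renyi DP.
\item[(b)] If $z,z'$ differ in $j\leq\alpha/2$ entries, then $\P(M(z)\in\mathcal E)\leq e^{j\epsilon}\sqrt{\P(M(z')\in\mathcal E)}$ for every event $\mathcal E$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P,Q$ be the output laws on two neighboring datasets.

(a) Put $\beta:=\min\{\alpha,2/\epsilon\}\geq2$ and $\psi(x):=x^\beta+x^{1-\beta}-x-1$. Then $\psi(1)=\psi'(1)=0$ and $\psi''(x)=\beta(\beta-1)(x^{\beta-2}+x^{-\beta-1})\geq\beta(\beta-1)$ for $x>0$. Privacy at order $\beta$ in both directions and $(\beta-1)\epsilon\leq2$ give
\begin{align*}
\frac{\beta(\beta-1)}2\chi^2(P\|Q)\leq\E_Q[\psi(dP/dQ)]\leq2\big(e^{(\beta-1)\epsilon}-1\big)\leq6.5(\beta-1)\epsilon.
\end{align*}
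Hence $D_2(P\|Q)\leq\chi^2(P\|Q)\leq13\epsilon/\beta$.

(b) H\"older's inequality gives $P(\mathcal E)\leq e^\epsilon Q(\mathcal E)^{1-1/\alpha}$, as in \citet{mironov2017}. Apply this $j$ times and use $(1-1/\alpha)^j\geq\frac12$.
\end{proof}

\begin{lemma}
\label{lem:moments}
For $c>0$ and an integer $t\geq1$, there is a probability measure on $[-c,c]$ with mean $c/t$ whose moments of odd order between $3$ and $t$ vanish.
\end{lemma}

\begin{proof}
Bernstein's inequality states that $\frac ct|q'(0)|\leq\max_{[-c,c]}|q|$ for polynomials $q$ of degree at most $t$. By the theorems of Hahn--Banach and Riesz, the functional $q\mapsto\frac ctq'(0)$ is represented by a signed measure $\nu_+-\nu_-$ on $[-c,c]$ of total variation at most one. Add $\nu_+$ and the reflection of $\nu_-$, and put the remaining mass at zero. The result has the same odd moments as $\nu_+-\nu_-$.
\end{proof}

\begin{lemma}
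\label{lem:design}
There are absolute constants $c_0,C_0>0$ such that the following holds for every law in $\mathcal P$ and all $\theta,\theta'\in\Theta$. We have $\E[XX\T]\preceq2I_d$ and $\P(|\theta\T X|>x)\leq2e^{-x^2/4}$ for $x>0$. Moreover, for every unit vector $u$,
\begin{align*}
\P\big(|u\T X|\geq\tfrac12,\ |X\T\theta|\leq C_0,\ |X\T\theta'|\leq C_0\big)\geq c_0.
\end{align*}
\end{lemma}

\begin{proof}
The first two claims follow from the bound on the moment generating function, by expansion at zero and by Chernoff's bound. In particular $\E(u\T X)^4\lesssim1$. Since $\E(u\T X)^2\geq\frac12$, the Paley--Zygmund inequality gives $\P(|u\T X|\geq\frac12)\geq2c_0$ for an absolute $c_0>0$. Choose $C_0$ with $4e^{-C_0^2/4}\leq c_0$.
\end{proof}

\begin{theorem}
\label{thm:tools}
The following results are standard.
\begin{itemize}
\item[(a)] \emph{Hypercontractivity} \citep[Chapters 9 and 10]{odonnell2014}. For $f:\Omega\to\R$ and $|\rho|\leq1$, let $T_\rho f(z):=\E_v[f(v)\prod_j(1+\rho v_jz_j)]=\sum_S\rho^{|S|}\hat f(S)\chi_S(z)$. Then $\|T_\rho f\|_r\leq\|f\|_{1+\rho^2(r-1)}$ for $r\geq1$. If $f$ has degree at most $t$, then $\|f\|_r\leq(r-1)^{t/2}\|f\|_2$ for $r\geq2$.
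\item[(b)] \emph{Matrix Chernoff bound} \citep[Theorem 5.1.1]{tropp2015}. For independent positive semidefinite $D\times D$ matrices $H_i$ with $\lambda_{\max}(H_i)\leq L$, we have $\E\lambda_{\max}(\sum_iH_i)\leq2\lambda_{\max}(\sum_i\E H_i)+L\log D$.
\item[(c)] \emph{Dudley's inequality} \citep[Theorem 8.1.6]{vershynin2018}. Let $(G_x)$ be a continuous process indexed by a subset of the ball of radius two in $\R^D$. If each $G_x-G_y$ has sub-Gaussian norm at most $L\|x-y\|_2$, then $\E\sup_{x,y}|G_x-G_y|^2\lesssim L^2D$.
\end{itemize}
\end{theorem}

\end{document}
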